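# A Square-Root Law for the Linear Separability of Many Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $n$ patterns in general position in $d$-space be assigned independently to $K$ equiprobable classes. We ask how large $n$ can be if a linear machine is to separate the classes wherever the patterns lie. For fixed $\varepsilon>0$ and $A$, we prove that if $d\le K^A$ and $n\le dK^{1/2-\varepsilon}$, then the probability of separability tends to one as $K\to\infty$, uniformly over the patterns. The exponent $1/2$ is best possible, since for some pattern densities separability is lost at a constant times $d\sqrt K$. When $d\ge K$ and the class densities may differ, it can be lost at a constant times $d$. Thus the many-class form of the conjecture of Bruckstein and Cover, that identical densities are the hardest to separate, is false.**

***Index Terms*—Capacity, general position, linear machines, linear separability, pattern classification.**

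## I. Introduction

Let the classes $\theta_1,\dots,\theta_n$ be independent and uniform on $[K]=\{1,\dots,K\}$. Given the classes, let the patterns $x_i\in R^d$ be independent with densities $f_{\theta_i}$. The sample is *linearly separable* if there are affine functions $F_1,\dots,F_K$, called a linear machine, with

$$F_{\theta_i}(x_i)>F_k(x_i)\quad\text{for all } i \text{ and all } k\ne\theta_i. \tag{1}$$

Write $P(n)$ for the probability of this event. For two identical classes it is known exactly [2].

*Theorem 1 (Cover):* If $K=2$ and $f_1=f_2$, then $P(n)=2^{1-n}\sum_{i=0}^d\binom{n-1}{i}$.

So about $2d$ patterns can be separated, whatever the density. Bruckstein and Cover [1] showed that translating one class cannot lower this probability, and conjectured that no pair of densities gives a lower one. Their conjecture follows from an inequality of Wagner and Welzl [3], applied to randomly scaled vectors $\pm(x_i,1)$.

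We ask what takes the place of $2d$ when there are many classes. Earlier work treats the largest possible number of separable partitions [4], particular random patterns [5], [6], and the Natarajan dimension [7]. These results give no guarantee for every density. Two such guarantees are easy:

- Writing the classes in binary and separating each digit handles about $2d$ patterns when $d$ is large.
- If $n=o(\sqrt K)$, the classes are probably all distinct, and the nearest neighbor rule is then a linear machine.

Our main result is that these two guarantees nearly multiply.

*Theorem 2:* Fix $\varepsilon\in(0,1/2)$ and $A\ge1$. If $f_1=\dots=f_K$, $d\le K^A$, and $n\le dK^{1/2-\varepsilon}$, then $P(n)\to1$ as $K\to\infty$, uniformly in $d$, $n$, and the density.

A linear machine has about $Kd$ weights, but the exponent $1/2$ cannot be increased.

*Theorem 3:* There is an absolute constant $c$ such that the following hold for all $d\ge1$ and $K\ge2$.

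(a) For some density $f_1=\dots=f_K$, we have $P(n)\le e^{-d}$ for all $n\ge cd\sqrt K$.

(b) If $d\ge K$, then for some densities $f_1,\dots,f_K$, we have $P(n)\le e^{-d}$ for all $n\ge cd$.

For example, take $K$ large, $d=K$, and $n=\lfloor K^{5/4}\rfloor$. Every family of identical densities is then separable with probability near one, while the family in (b) is separable with probability near zero.

## II. Proof of Theorem 2

When the densities agree, the classes are independent of the patterns, and the patterns are almost surely in general position. It therefore suffices to prove a counting statement.

*Geometric Theorem:* Fix $\varepsilon\in(0,1/2)$ and $A\ge1$. Let $d\le K^A$ and $n\le dK^{1/2-\varepsilon}$. Suppose that any $d+1$ or fewer of $x_1,\dots,x_n\in R^d$ are affinely independent. Then $(1-o(1))K^n$ of their classifications are linearly separable, uniformly as $K\to\infty$.

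We shall give each pattern a threshold that its own class attains and no other class reaches. Each pattern prescribes the weight vector of its class on a small subspace, and these prescriptions are then interpolated. Occasionally several prescriptions of one class combine to exceed the threshold of another pattern. That pattern then copies them and raises its threshold slightly above their combined value. This may provoke further copying, but below $d\sqrt K$ patterns the process dies out.

Throughout, $K$ is large. The notation $a\lesssim a'$ means $a\le(\log K)^Ca'$, where $C$ depends only on $\varepsilon$ and $A$. For matrices it refers to the operator norm. An event is *overwhelming* if its failure probability is smaller than every power of $1/K$. Put

$$s=K^{-1/2},\quad L=\lceil\ln^2K\rceil,\quad \tau=\frac1{60\sqrt L},\quad \sigma=\frac{\tau}{200L},\quad m=\lceil3/\sigma^2\rceil,$$

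$$q=\lceil2(A+4)/\varepsilon\rceil,\quad b=2qm+1,\quad \lambda=8(b+4)L,\quad \delta=\sigma^q/\lambda^5,\quad \eta=6LK^{-\varepsilon/2}.$$

Thus $q$ is constant, $b,\lambda,1/\delta\lesssim1$, and $4n\le e^L$.

We use the matrix Chernoff inequality [11] in the following form. If the $Y_a$ are independent positive semidefinite $N\times N$ matrices with $\|Y_a\|\le y$, then

$$\Pr\Big\{\Big\|\sum Y_a\Big\|>2\Big\|\sum EY_a\Big\|+xy\Big\}\le Ne^{-x}. \tag{2}$$

### A. Reduction to a Game

Let $\mathcal A\subseteq[K]^n$ and $(c_1,\dots,c_n)\in\{0,\dots,K-1\}^n$. At step $i$ we forbid at most $c_i$ classes, and an opponent chooses $\theta_i$ from the rest. Call $(c_i)$ *winning* if we can force $\theta\in\mathcal A$. This is a form of the lex game of [8].

*Lemma 1:* The number of winning vectors is $|\mathcal A|$.

*Proof:* Let $\mathcal A_c\subseteq[K]^{n-1}$ consist of the sequences with at least $K-c$ extensions in $\mathcal A$. Then $|\mathcal A|=\sum_{c=0}^{K-1}|\mathcal A_c|$. A vector ending in $c$ wins for $\mathcal A$ exactly when its first $n-1$ entries win for $\mathcal A_c$. Use induction. ∎

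If $d\le K^{\varepsilon/2}$, then $n=o(\sqrt K)$, and the nearest neighbor rule proves the theorem. Otherwise let $\mathcal A$ be the set of separable classifications, and draw the $c_i$ independently and uniformly. Put $c_*=K^{1/2+\varepsilon/2}$ and $J=\{i:c_i<c_*\}$. Both $|J|$ and $\sum_{i\notin J}c_*/c_i$ have expectation $o(d)$. With probability $1-o(1)$, both are therefore at most $d/2$. We show that every such vector wins.

Replace $x_i$ by $(x_i,1)$, so that the functions in (1) become linear, and pass to the quotient by the span of the patterns in $J$. A strict separation of the remaining patterns in the quotient lifts to functions that vanish on $J$. The patterns in $J$ are linearly independent, so a small perturbation gives them any desired classes. We may therefore discard $J$.

After renumbering, we have vectors $x_1,\dots,x_n\in R^D$, any $D$ or fewer of which are independent. Here $D\ge d/2\ge K^{\varepsilon/2}/2\ge4b$. The numbers $p_i=3L/c_i$ satisfy

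$$p_i\le s\eta,\qquad \sum_ip_i\le s\eta D. \tag{3}$$

Regard a classification as the set of pairs $(i,\theta_i)$. Let the random set $R$ contain each pair $(i,k)$ independently with probability $p_i$.

*Proposition:* There is a family $\mathcal C$ of nonempty subsets of $[n]\times[K]$ such that, with probability at least $1/2$, both of the following hold.

(P1) For each $i$, there are at most $c_*/2$ classes $k$ for which $R\cup\{(i,k)\}$ includes a member of $\mathcal C$ containing $(i,k)$.

(P2) Every classification that is included in $R$ and includes no member of $\mathcal C$ is separable.

The Proposition yields a winning strategy by the method of Erdős and Selfridge [9]. Call a set of pairs *bad* if it fails (P1) or (P2). Supersets of bad sets are bad. Let $\phi_i$ be the probability that the first $i$ moves, together with the pairs of $R$ having index greater than $i$, form a bad set.

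At step $i$, forbid the $\lfloor c_i/2\rfloor$ classes that would make $\phi_i$ largest. The set $R$ contains one of the corresponding pairs with probability at least $1-e^{-L}$. Hence $\phi_{i-1}\ge(1-e^{-L})\phi_i$, and so $\phi_i\le2/3$ throughout. In particular, the moves made never form a bad set.

By (P1), we can also forbid every class that would complete a member of $\mathcal C$. By (P2), the final classification is separable. It remains to prove the Proposition.

### B. Thresholds with a Margin

The next lemma gives each vector a margin over all the others, provided that a few directions are held fixed. Its proof balances the measures of the cells of a power diagram, in the spirit of [15].

*Lemma 2:* Let $(r_j)$ be at most $n$ unit vectors, any $m+1$ or fewer of which are independent. There are numbers $u_j\in[3/4,1]$ and, for each $i$, a probability distribution $\rho_i$ on the index sets $E\ni i$ with $|E|\le m$, all depending continuously on the vectors, with the following property.

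If $\rho_i(E)>0$, then $\langle r_i,r_j\rangle>1/4$ for $j\in E$. Moreover, the space $V_E=\operatorname{span}\{r_j:j\in E\}$ contains a vector $g$ with $|g|\le2$ and

$$\langle g,r_i\rangle=u_i,\qquad \langle g,r_j\rangle+\sigma\operatorname{dist}(r_j,V_E)\le u_j\quad\text{for all }j. \tag{4}$$

*Proof:* Let $\gamma$ be standard Gaussian measure. For numbers $\psi_j\in[-15L\tau^2,0]$, define

$$\Delta_{ij}(\xi)=\psi_j-\psi_i+\tfrac18|r_j-r_i|^2-\tau\langle\xi,r_j-r_i\rangle,\qquad \Omega_i=\{\xi:\Delta_{ij}(\xi)\ge0\ \text{for all }j\}.$$

Brouwer's theorem gives a solution of

$$\psi_i=\tau^2\max\{\ln\gamma(\Omega_i),-15L\}\quad\text{for all }i.$$

Suppose that two solutions $\psi,\psi'$ have a positive maximal difference $\psi_i-\psi_i'$. Then $\Omega_i\subseteq\Omega_i'$, which gives $\psi_i\le\psi_i'$, a contradiction. So the solution is unique, and hence continuous in the vectors.

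We claim that $\gamma(\Omega_i)\ge e^{-15L}$. If not, then $\psi_i=-15L\tau^2$. With probability at least $3/4$, we have $\langle\xi,r_j-r_i\rangle\le\sqrt{2L}\,|r_j-r_i|$ for all $j$. Within this event, some fixed $j$ minimizes $\Delta_{ij}(\xi)$ on a set of measure at least $e^{-L}$. Since $\Delta_{ii}=0$, this $j$ satisfies

$$0\le\psi_j-\psi_i\le\tau\sqrt{2L}\,|r_j-r_i|-\tfrac18|r_j-r_i|^2\le4L\tau^2.$$

In particular, $a=(r_j-r_i)/(4\tau)$ has $|a|^2\le8L$. The identity $\Delta_{ij'}(\xi)-\Delta_{ij}(\xi)=\Delta_{jj'}(\xi-a)$ gives $\gamma(\Omega_j+a)\ge e^{-L}$. By Cauchy–Schwarz,

$$\gamma(\Omega_j)\ge\gamma(\Omega_j+a)^2e^{-|a|^2}\ge e^{-10L}.$$

Then $\psi_j-\psi_i\ge5L\tau^2$, a contradiction. This proves the claim.

Put $u_j=1+\psi_j$. Fix $i$, and let $\bar\xi$ be the Gaussian mean of $\Omega_i$. Jensen's inequality gives $e^{|\bar\xi|^2}\le e^{|\bar\xi|^2/2}/\gamma(\Omega_i)$, so $\tau|\bar\xi|<0.092$. Let $\hat g=\kappa r_i+\tau\bar\xi$, where $\kappa\in[0.9,1.1]$ is chosen to make $\langle\hat g,r_i\rangle=u_i$. Then

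$$u_j-\langle\hat g,r_j\rangle=\Delta_{ij}(\bar\xi)+(\kappa/2-1/8)|r_j-r_i|^2\ge\Delta_{ij}(\bar\xi)\ge0. \tag{5}$$

Let $g_E$ be the projection of $\hat g$ on $V_E$. Take $\rho_i(E)$ proportional to

$$\prod_{j\in E}\big(\langle r_i,r_j\rangle-\tfrac14\big)_+\ \prod_{j\notin E}\big(u_j-\langle g_E,r_j\rangle-\sigma\operatorname{dist}(r_j,V_E)\big)_+ .$$

Where this product is positive, $g=g_E$ satisfies (4); for $j\in E$ use (5). We need only find one such $E$ with $|E|\le m$.

Start with $E=\{i\}$, and repeatedly add an index $j\notin E$ whose factor vanishes. Such an index has $\langle r_i,r_j\rangle>1/4$, since otherwise $\langle g_E,r_j\rangle<0.4$. Let $\ell_je_j$, with $|e_j|=1$, be the component of $r_j$ orthogonal to the current $V_E$. By (5), either $|\langle\hat g,e_j\rangle|\ge\sigma$ or $\Delta_{ij}(\bar\xi)\le2\sigma\ell_j$. The $e_j$ are orthonormal, so the first case occurs at most $2/\sigma^2$ times.

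Suppose that the second case occurs $16L$ times. By Markov's inequality, on at least half the measure of $\Omega_i$ all these indices satisfy $0\le\Delta_{ij}(\xi)\le64L\sigma\ell_j$. Under $\gamma$, each $\Delta_{ij}(\xi)$ has standard deviation at least $\tau\ell_j$ given the earlier ones. Hence

$$\tfrac12e^{-15L}\le(64L\sigma/\tau)^{16L}\le e^{-16L},$$

which is false. So the process stops with $|E|\le m$. ∎

### C. Choice of Coordinates

For a positive definite matrix $M$, put $y_j=M^{1/2}x_j/|M^{1/2}x_j|$. Replacing $x_j$ by $y_j$ does not affect separability.

For $B\subseteq[n]$ with $|B|\le b$, let $W_B=\operatorname{span}\{y_j:j\in B\}$, and let $\Pi_B$ be the orthogonal projection on $W_B$. Write

$$y_j-\Pi_By_j=\ell_j^Br_j^B.$$

For $j\notin B$, here $\ell^B_j>0$ and $r_j^B$ is a unit vector. For $j\in B$, both are zero. Applying Lemma 2 to $(r_j^B)_{j\notin B}$ gives numbers $u_j^B$ and distributions $\rho_i^B$.

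For nonnegative weights $w(B)$ on nonempty sets, define the *norm* and the *load* to be, respectively,

$$\Big\|\sum_Bw(B)\Pi_B\Big\|\qquad\text{and}\qquad\max\Big\{\max_j\sum_{B\ni j}w(B),\ \frac1D\sum_Bw(B)\Big\}.$$

The load never exceeds the norm. The following converse is a variant of Forster's scaling theorem [10] in which the weights may depend on the scaling.

*Lemma 3:* If the weights depend continuously on $M$ and always have load at most $1$, then for some $M$ their norm is at most $2b^2$.

*Proof:* Suppose not, and put $H(M)=\sum w(B)\Pi_B$. For $t\in(0,1)$, map $M$ to the point of $\{tI\preceq M'\preceq I\}$ nearest to $M+2b^2I-H(M)$ in Frobenius norm. This map has a fixed point $M$, which maximizes $\operatorname{tr}((2b^2I-H(M))M')$ over that set.

Thus $M$ equals $t$ on the eigenspaces of $H$ with eigenvalue above $2b^2$, and equals $1$ on those with eigenvalue below $2b^2$. Since $\operatorname{tr}H\le bD$, at most $D/(2b)$ eigenvalues of $M$ are less than $1$. One of them is $t$.

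Let $t\to0$. Along a subsequence there is a fixed $r$, with $1\le r\le D/(2b)$, such that the ratio of the $r$th smallest eigenvalue of $M$ to the next tends to zero. We may assume that the span $V_t$ of the first $r$ eigenvectors converges to a space $V$. The trace of $H$ on $V_t$ is at least $2b^2r$.

If $\operatorname{span}\{x_j:j\in B\}$ meets $V$ only in $0$, the eigenvalue gap makes the trace of $\Pi_B$ on $V_t$ tend to zero. Among the other sets $B$, choose at most $r$ whose intersections with $V$ span all such intersections, and let $Z$ be their union. Then $|Z|\le rb\le D/2$. By general position, each of these other sets meets $Z$, so their total weight is at most $rb$. The trace of $H$ on $V_t$ is therefore at most $b^2r+o(1)$, a contradiction. ∎

We now define the objects that record the copying process.

*Definition:* Chains and pieces are defined recursively.

- A *chain* $\omega=(\pi_1,\dots,\pi_t)$, of length $t\ge0$, is a sequence of pieces with disjoint supports. Its support is the union of their supports, and its size $|\omega|$ is the sum of their sizes.
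- A *piece* is a triple $\pi=(\omega,i,E)$. Here $\omega$ is a chain of length different from $1$, and $E\ni i$ is a set of at most $m$ indices disjoint from the support of $\omega$. The piece has *owner* $i$ and size $|\omega|+1$. Its support is that of $\omega$ together with $E$.

We consider only sizes up to $2q$. In $W$, $\Pi$, $r$, $\ell$, $u$, and $\rho$, a chain or piece stands for its support. Define

$$w(\omega;i)=\prod_{a=1}^tw(\pi_a)\,\big|\Pi_{\pi_a}r_i^{(\pi_1,\dots,\pi_{a-1})}\big|^2,\qquad w(\pi)=K_\omega\,p_i\,\rho_i^\omega(E)\,w(\omega;i),$$

where $K_\omega=1$ for the empty chain and $K_\omega=K$ otherwise. These weights are continuous in $M$.

*Lemma 4:* There is an $M$ such that, for all sizes $h\le2q$ and all lengths $t$,

$$\sum_{|\pi|=h}w(\pi)\Pi_\pi\lesssim s\eta^h, \tag{6}$$

$$\sum_i\ \sum_{|\omega|=h,\ \text{length }t}p_i\,w(\omega;i)\,\Pi_{\omega\cup\{i\}}\lesssim s^{t+1}\eta^{h+1}. \tag{7}$$

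*Proof:* There are boundedly many systems of weights here. Divide each by the sum of its load and $(s\eta)^{2q+1}$, average the results, and apply Lemma 3. For the resulting $M$, it suffices to prove each bound for the load. We do this in order of size, treating (6) before (7). For the empty chain, use (3).

Consider (6). If $\rho_i^\omega(E)>0$, every $j$ in the support of $\pi$ has $|\Pi_{\omega\cup\{i\}}y_j|\ge1/4$, because $\langle r_i^\omega,r_j^\omega\rangle>1/4$ for $j\in E$. So (7) at size $h-1$ bounds the load by

$$\lesssim\Big(s+K\sum_{t\ge2}s^{t+1}\Big)\eta^h\lesssim s\eta^h.$$

For (7), write $\omega=(\omega',\pi)$, so that

$$p_iw(\omega;i)=p_iw(\omega';i)\,w(\pi)\,|\Pi_\pi r_i^{\omega'}|^2.$$

Fix the sizes $h'$ of $\omega'$ and $h''$ of $\pi$. With $(\omega',i)$ fixed, summing over $\pi$ gives a factor $\lesssim s\eta^{h''}$, by (6). With $\pi$ fixed, summing over $(\omega',i)$ gives a factor $\lesssim s^t\eta^{h'+1}$, by (7), since $r_i^{\omega'}\in W_{\omega'\cup\{i\}}$ and $\Pi_\pi$ has rank at most $b$.

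Together with the load bounds already obtained, the first estimate controls the total weight and the terms in which a given $j$ lies in $\omega'\cup\{i\}$. The second controls the terms in which $j$ lies in $\pi$. ∎

We fix this $M$ from now on.

### D. The Copying Process Is Sparse

Say that $\omega=(\pi_1,\dots,\pi_t)$ *tracks* $i$ if

$$\big|\Pi_{\pi_a}r_i^{(\pi_1,\dots,\pi_{a-1})}\big|\ge\delta\quad\text{for }a=1,\dots,t.$$

From here on, pieces carry classes. A *classified chain* is a chain of classified pieces that all have the same class. An *offer* at $i$ is a piece $(\omega,i,E)$ in which $\omega$ is a classified chain tracking $i$ and $\rho_i^\omega(E)>0$. A *classified piece* $\pi$ is an offer together with a class $k(\pi)$.

Call the pairs $(i,k)$ *class tokens*. Enlarge $R$ by including each *choice token* $(B,i,E)$ independently with probability $\min\{1,\lambda\rho_i^B(E)\}$. Tokens of probability zero are ignored.

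The tokens of an offer $(\omega,i,E)$ are those of the pieces in $\omega$, together with the choice token $(\text{support of }\omega,i,E)$. A classified piece has in addition its *own* token $(i,k(\pi))$. An object is *present* if all its tokens belong to $R$.

The owners occurring within one piece or chain are distinct, so the probabilities of its tokens multiply. Also $1/\delta\lesssim1$, and sizes are bounded. Hence, for a given unclassified piece $\pi$ and a given class, the expected number of its present classified versions is $\lesssim w(\pi)$.

We need estimates that survive conditioning. Let $T$ be a set of at most $12q$ tokens, and let $\nu$ denote the probability of presence given $T\subseteq R$. Let $T_0$ be the set of indices $i$ occurring in tokens $(i,k)$ or $(B,i,E)$ of $T$. Call a classified piece *special* if some owner within it, possibly its own, belongs to $T_0$.

Put $s_k=1$ if class $k$ occurs in $T$, and $s_k=s$ otherwise. Then $\nu(i,k)\le s_k$ and $\sum_ks_k^2\lesssim1$.

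*Lemma 5:* The following bounds hold for classified chains and pieces.

(a) For each $i$, the chains of length at least two that track $i$ satisfy $\sum\nu(\omega)\lesssim1$.

(b) For each class token $e=(j,k)$, the pieces having $e$ among their tokens satisfy $\sum s_{k(\pi)}\nu(\pi)\lesssim s_k\nu(e)$.

(c) The special pieces of a given class whose own token is not in $T$ satisfy $\sum\nu(\pi)\lesssim s$.

(d) All the pieces of a given class whose own token is not in $T$ satisfy $\sum\nu(\pi)\Pi_\pi\lesssim s$.

*Proof:* For given $B$ and $i$, the choice tokens have total probability $\lesssim1$. So (a) implies that the pieces whose own token is in $T$ have total probability $\lesssim1$. Together with (c) and (d), this gives

$$\sum_{k(\pi)=k}\nu(\pi)\Pi_\pi\lesssim s_k,\qquad \sum_{k(\pi)=k,\ \pi\text{ special}}\nu(\pi)\lesssim s_k. \tag{8}$$

Assume (b)–(d) and (8) for pieces of size less than $h$. We prove (a) for chains of size less than $h$, and then (b)–(d) for pieces of size $h$.

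For (a), sum over the pieces of a chain of class $k$ from last to first. By tracking and (8), each gives a factor $\lesssim s_k$. Now use $\sum_ks_k^2\lesssim1$.

For (b), the pieces whose own token is $e$ are covered by (a). In any other piece $(\omega,i,E)$, the token $e$ belongs to a member $\pi^*$ of $\omega$, of class $k'$, say. Fix $\pi^*$ and its position. By induction, it suffices to show that the sum over everything else is $\lesssim s_{k'}\nu(\pi^*)$.

Summing over $E$ and the class of $i$ gives the factor

$$\lesssim\sum_{k''}s_{k''}\nu(i,k'')\lesssim p_i/s+1_{\{i\in T_0\}}.$$

For the second term, fix $i\in T_0$ and sum over the other members of $\omega$ as in (a). For the first term, let $\pi_a$ be the earliest member that is special or equal to $\pi^*$, and proceed in this order.

1. Sum over the members after $\pi_a$, other than $\pi^*$, from last to first. Each gives a factor $\lesssim s_{k'}$.
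2. Sum over $i$ and the nonspecial members $\pi_1,\dots,\pi_{a-1}$, with weight $p_i/s$. By (7) and the tracking condition for $\pi_a$, this gives $\lesssim s^{a-1}$.
3. If $\pi_a\ne\pi^*$, sum over it, using the second bound in (8).

For both terms, each member other than $\pi^*$ has contributed a factor $\lesssim s_{k'}$. There is at least one such member, so (b) follows.

For (c), the pieces with owner in $T_0$ contribute $\lesssim s$, by (a) and (3). The contribution $Y$ of the remaining pieces is the same for every class. Summing (b) over the tokens $(j,k)$ with $j\in T_0$ gives $KsY\lesssim\sum_ks_k^2\lesssim1$. Thus $Y\lesssim s$.

Finally, (d) follows from (c) for special pieces and from (6) for the others. ∎

The next lemma is a crude matrix form of the Kim–Vu inequality [12].

*Lemma 6:* Let $H=\sum_SH_S1_{\{S\subseteq R\}}$, where $S$ ranges over sets of at most $8q$ tokens and the $H_S$ are positive semidefinite matrices of order at most $D$. If $\|E[H\mid T\subseteq R]\|\le y$ whenever $|T|\le8q$, then $H\lesssim y$ with overwhelming probability.

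*Proof:* The logarithm of the number of tokens is $\lesssim1$. A random coloring of the tokens with $8q$ colors is injective on a given $S$ with probability bounded below. So there are $\lesssim1$ colorings such that each $S$ is colored injectively by one of them. Fix one coloring, and retain only the sets on which it is injective.

Reveal the tokens one color at a time. For $T$ consisting of unrevealed tokens, put

$$H(T)=\sum_{S\supseteq T}H_S\Pr\{S\setminus T\subseteq R\mid\text{revealed tokens}\}.$$

Initially all these norms are at most $y$. When a color not occurring in $T$ is revealed, $H(T)$ becomes a fixed positive semidefinite matrix plus $\sum_e1_{\{e\in R\}}H(T\cup\{e\})$, summed over the tokens of that color. Its conditional mean is the previous $H(T)$.

By (2) and a union bound, the largest of the norms grows by a factor $\lesssim1$. There are only $8q$ steps. ∎

A *conflict* is a pair of classified pieces of the same class, with different owners, such that $\|\Pi_\pi\Pi_{\pi'}\|\ge\delta$.

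*Lemma 7:* With probability $1-o(1)$, all of the following hold.

(i) For every $B$ with $|B|\le b$ and every $i\notin B$, some choice token $(B,i,E)$ is in $R$.

(ii) No present chain of size between $q$ and $2q$ tracks any index.

(iii) Each index has $\lesssim1$ present offers, and $\sum_ip_i\sum_{\text{present offers }\pi\text{ at }i}\Pi_\pi\lesssim s$.

(iv) For each $i$, there are $\lesssim\sqrt K$ classes $k$ such that some conflict has the token $(i,k)$ and has all its other tokens in $R$.

*Proof:* In (i), each pair $(B,i)$ fails with probability at most $e^{-\lambda}$, and there are at most $e^{(b+1)L}$ pairs.

For (ii), repeated use of (6) bounds the expected number of violations by $\lesssim Kn\eta^q\lesssim K^{-2}$.

For (iii), apply Lemma 6. The conditional expectations are bounded by Lemma 5(a), and by Lemma 5(d) for a class not occurring in $T$.

For (iv), count the triples $(k,\pi,\pi')$ such that $\pi$ has the token $e=(i,k)$, the two pieces conflict, and all their other tokens are in $R$. Condition on a set $T$ of at most $8q$ tokens. For fixed $\pi$, sum over $\pi'$ using Lemma 5, with $T$ enlarged by the tokens of $\pi$.

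The pieces $\pi'$ whose own token is outside the enlarged set contribute $\lesssim s$, by (d). The others contribute $\lesssim1$, by (a). They can occur only if $k(\pi)$ occurs in $T$ or recurs inside the chain of $\pi$. The conditional expectation of the count is therefore

$$\lesssim\sum_k\ \sum_{\pi\ni e}\frac{\nu(\pi)}{\nu(e)}\big(s_{k(\pi)}+1_{\{k(\pi)\text{ recurs}\}}\big).$$

By Lemma 5(b), the first term contributes $\lesssim\sum_ks_k\lesssim\sqrt K$. The second is at most $2q$ times the first, because at most $2q$ classes recur inside any fixed offer. Indeed, for an offer at $j\ne i$, use $\nu(j,k')\le\sum_{k''}s_{k''}\nu(j,k'')$. For an offer at $i$, use $1\le\sum_ks_k$. Lemma 6 completes the proof. ∎

### E. Interpolation Within One Class

Let $\mathcal Z$ be the set of all vectors $r_j^B$. It has at most $e^{(b+1)L}$ members, and each $W_B$ is spanned by at most $b$ of them. The next proof uses decoupling as in [13] and Maurey's sampling method as in [14].

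*Lemma 8:* For each $i$, fix a nonempty list $\mathcal L_i$ of $\lesssim1$ sets $B\ni i$ with $|B|\le b$. Suppose that $\sum_ip_i\sum_{B\in\mathcal L_i}\Pi_B\lesssim s$. Let $I$ contain each $i$ independently with probability $p_i$. Then the following holds with overwhelming probability.

Take any $S\subseteq I$ and any choices $B_i\in\mathcal L_i$, $i\in S$, such that $\|\Pi_{B_i}\Pi_{B_j}\|<\delta$ for $i\ne j$. The spaces $W_{B_i}$ are then independent. Moreover, for any $g_i\in W_{B_i}$ with $|g_i|\le\lambda/2$, there is a vector $v$ such that

$$\Pi_{B_i}v=g_i\quad(i\in S),\qquad |\langle v,z\rangle|\le\sigma^q/2\quad(z\in\mathcal Z_S). \tag{9}$$

Here $\mathcal Z_S=\{z\in\mathcal Z:|\Pi_{B_i}z|<\delta\text{ for all }i\in S\}$.

*Proof:* We first establish two properties of $I$.

*Sparse vectors.* Put $a_i(y)=\max_{B\in\mathcal L_i}|\Pi_By|^2$. Choose $\bar s\ge s$, with $\bar s\lesssim s$, bounding the norm in the hypothesis. For $h\ge1$ and a fixed unit vector $y$, (2) gives

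$$\sum_{i\in I}\min\{a_i(y),\,8\bar s/(\lambda h)\}\le3\bar s,$$

except with probability $e^{-\lambda h/8}$. The square root of this sum is $\sqrt n$-Lipschitz in $y$. The unit vectors spanned by $h$ members of $\mathcal Z$ have a $\sqrt{s/n}$-net of size at most $e^{(b+2)Lh}$. So, with overwhelming probability, the sum is at most $8\bar s$ for all $h$ and all these vectors.

Consequently, for each $y$ spanned by $h$ members of $\mathcal Z$, we can delete at most $\lambda h$ indices from $I$ so that the remaining ones satisfy

$$\sum a_i(y)\le8\bar s|y|^2. \tag{10}$$

*The Gram matrix.* Let $G$ have blocks $\Pi_B\Pi_{B'}$, indexed by the members of all the lists. Obtain $G'$ by deleting the blocks of norm greater than $s^{1/3}$. This deletes all blocks within a single list. Let $\mathsf P$ be diagonal, with entry $p_i$ on the $i$th list. For each $B$,

$$\sum_jp_j\sum_{B'\in\mathcal L_j}\|\Pi_B\Pi_{B'}\|_F^2\lesssim s. \tag{11}$$

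The hypothesis gives $\mathsf P^{1/2}G\mathsf P^{1/2}\lesssim s$. Applying Schur's test and (11) to the deleted blocks gives $\mathsf P^{1/2}G'\mathsf P^{1/2}\lesssim s^{2/3}$.

By (11) and (2), two further bounds hold with overwhelming probability. Each block row of $G'$, restricted to the columns from $I$, has squared Frobenius norm $\lesssim s^{2/3}$. Each block row of $G$ has deleted blocks in at most $\lambda$ of the lists from $I$.

Fix a bipartition of $[n]$. Let $\mathsf I_1,\mathsf I_2$ be the coordinate projections on the lists from the two parts of $I$; they are independent. Applying (2) to the selected columns gives

$$\|\mathsf P^{1/2}G'\mathsf I_2\|^2\lesssim s^{4/3}+s.$$

Applying it next to the selected rows, conditionally on $\mathsf I_2$, gives $\|\mathsf I_1G'\mathsf I_2\|^2\lesssim s+s^{2/3}$.

The parities of subsets of binary digits give $O(n)$ bipartitions, exactly half of which separate any given pair of indices. Averaging over them shows that $G'$ restricted to $I$ has norm $\lesssim s^{1/3}$.

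*Interpolation.* Take $S$ and the $B_i$ as in the statement. Define $\Phi:R^D\to\bigoplus_{i\in S}W_{B_i}$ by $\Phi y=(\Pi_{B_i}y)$, and put $\beta=2\lambda\delta$. The preceding estimates imply:

- $\|\Phi\Phi^*-\mathrm{Id}\|\le\beta$, which proves independence;
- $|\Phi z|\le\beta$ for $z\in\mathcal Z_S$, by (10) with $h=1$;
- if $y$ is spanned by $h$ members of $\mathcal Z$, then $\Phi y$ has norm at most $\beta|y|$ outside $\lambda h$ blocks.

Suppose that $\Phi^*\alpha$ lies in the convex hull of $\{0\}\cup\pm\mathcal Z_S$. We claim that

$$\sum_i|\alpha_i|\le\sigma^q/\lambda. \tag{12}$$

First, $|\alpha|\le2\beta$. Let $\alpha'$ be $\alpha$ with its $h$ largest blocks replaced by zero, and put $N_h=|\alpha'|$. Averaging $h$ independent samples from the convex combination shows that some average $\bar z$ satisfies

$$|\bar z-\Phi^*\alpha|^2+\beta^{-2}|\Phi(\bar z-\Phi^*\alpha)|^2\le2/h.$$

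The vector $y=\bar z-\Phi^*(\alpha-\alpha')$ is spanned by $(b+1)h$ members of $\mathcal Z$. It satisfies

$$|y|\le2N_h+\sqrt{2/h},\qquad |\Phi y-\alpha'|\le\beta\big(N_h+\sqrt{2/h}\big).$$

With $Q=\lambda^2\ge1+\lambda(b+1)$, we obtain

$$N_{Qh}\le3\beta(N_h+h^{-1/2}).$$

Since $6\beta\sqrt Q\le1$, induction gives $N_h\le6\beta\sqrt{Q/h}$ for $h=1,Q,Q^2,\dots$. The blocks with ranks in $(h,Qh]$ therefore have norms summing to at most $6\beta Q$. Hence $\sum|\alpha_i|\le8\beta QL\le\sigma^q/\lambda$, which is (12).

By (12) and homogeneity, $\sum\langle g_i,\alpha_i\rangle\le(\sigma^q/2)\sum|t_z|$ whenever $\sum\alpha_i=\sum_{z\in\mathcal Z_S}t_zz$. By linear programming duality, this is the condition for (9) to be feasible. ∎

### F. Construction of the Machine

For each class $k$, let $\mathcal L_i$ list the supports of the present offers at $i$ that use no token of class $k$. These lists are independent of $I=\{i:(i,k)\in R\}$. They satisfy the hypotheses of Lemma 8 whenever (i) and (iii) of Lemma 7 hold. So, with probability $1-o(1)$, the conclusions of Lemma 7 hold, and that of Lemma 8 holds for every class.

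Fix the choice tokens so that this event has conditional probability at least $1/2$. For each conflict whose choice tokens are present, put its set of class tokens in $\mathcal C$. Lemma 7(iv) gives (P1).

To prove (P2), let $\theta\subseteq R$ be a classification that includes no member of $\mathcal C$. From now on, "present" refers to $\theta$ and the fixed choice tokens. There are no present conflicts. In particular, a present piece of class $k$ has no smaller piece of class $k$ inside it, so its support is in the list for class $k$. By Lemma 7(ii), every present piece has size at most $q$.

*Prescriptions.* For present chains and pieces, define vectors $g_\omega\in W_\omega$ and $g_\pi\in W_\pi$ recursively.

- The vector $g_\omega$ is determined by $\Pi_\pi g_\omega=g_\pi$ for each member $\pi$ of $\omega$. It is zero for the empty chain.
- For $\pi=(\omega,i,E)$, put $g_\pi=g_\omega+\sigma^{|\omega|}g$, where $g$ is supplied by Lemma 2 for $i$, $E$, and the vectors $r_j^\omega$.

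Distinct members of a chain satisfy $\|\Pi_\pi\Pi_{\pi'}\|<\delta$. So these vectors exist, and their norms are bounded in terms of $q$ alone. Put

$$U_j(\omega)=\langle g_\omega,y_j\rangle+\sigma^{|\omega|}\ell_j^\omega u_j^\omega,$$

with the second term omitted when $\ell_j^\omega=0$. This does not depend on the order of the members of $\omega$. For $\pi=(\omega,i,E)$, (4) gives

$$\langle g_\pi,y_i\rangle=U_i(\omega),\qquad \langle g_\pi,y_j\rangle+\sigma^{|\pi|}\ell_j^\pi\le U_j(\omega)\quad\text{for all }j. \tag{13}$$

Let the threshold $U_j$ be the maximum of $\langle g_\pi,y_j\rangle$ over the present pieces owned by $j$. Select a piece $\pi(j)$ that attains it. Such pieces exist by Lemma 7(i).

*No present chain exceeds a threshold.* We show, by induction on size, that

$$U_j(\omega)\le U_j\quad\text{for all }j\text{ and all present }\omega\text{ with }|\omega|<q. \tag{14}$$

For the empty chain, this follows from Lemma 7(i) and the equality in (13). For a chain of length one, it follows from the inequality in (13) and induction.

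Let $\omega$ have length at least two. If $j$ is in the support of a member $\pi$, then $U_j(\omega)=U_j((\pi))$, and we are done. Otherwise, greedily choose members of $\omega$ to form a maximal chain $\omega'$ tracking $j$. If all the members are chosen, Lemma 7(i) supplies a present piece $(\omega',j,E)$, and (14) follows from (13).

If some are not chosen, then $|\Pi_\pi r_j^{\omega'}|<\delta$ for every member $\pi$ of $\omega$. Hence $|\langle g_\omega,r_j^{\omega'}\rangle|=O(\delta)\le\sigma^q/2$. Since $\Pi_{\omega'}g_\omega=g_{\omega'}$ and $|\omega'|<|\omega|$, we obtain

$$U_j(\omega)\le\langle g_{\omega'},y_j\rangle+\big(\sigma^q/2+\sigma^{|\omega|}\big)\ell_j^{\omega'}\le U_j(\omega')\le U_j.$$

This proves (14).

*Weight vectors.* For class $k$, apply Lemma 8 to the pieces $\pi(i)$ with $\theta_i=k$ and their vectors $g_{\pi(i)}$. The resulting vector $v_k$ satisfies $\langle v_k,y_i\rangle=U_i$ whenever $\theta_i=k$.

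Given any $j$, greedily form a maximal chain $\omega$ of these pieces that tracks $j$. Each step adds at most $q$ to the size, so Lemma 7(ii) keeps the size below $q$. By maximality, (9) applies to $r_j^\omega$. Therefore

$$\langle v_k,y_j\rangle\le\langle g_\omega,y_j\rangle+\tfrac12\sigma^q\ell_j^\omega\le U_j(\omega)\le U_j.$$

The middle inequality is strict unless $j$ lies in the support of one of these pieces. By Lemma 8, the vectors $y_j$ in the union of these supports are linearly independent. A small perturbation of $v_k$ thus preserves its values on class $k$ and makes every other value strictly less than the corresponding $U_j$.

The perturbed vectors satisfy (1). This proves the Proposition, the Geometric Theorem, and Theorem 2. ∎

## III. Proof of Theorem 3

Choose $a_1,\dots,a_N\in R^d$, with $4d\le N\le5d$, such that any $d$ are linearly independent and the points $\pm a_j$ are distinct. For the moment, place all patterns at these points. Call an axis $j$ *spoiled* if at least two classes each occupy both $a_j$ and $-a_j$.

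Suppose that $d$ axes are spoiled. Retain only the classes and patterns that witness this, and consider (1) with weak inequalities. If class $k$ occupies $\pm a_j$, adding its two inequalities gives $F_k(0)\ge F_{k'}(0)$ for every retained class $k'$. So all the retained functions agree at $0$. The two inequalities are then equalities, and the functions agree at $a_j$ as well. As $d$ axes are spoiled, the functions are identical.

This obstruction persists when the points are replaced by sufficiently small balls. Otherwise, take separating machines for radii tending to zero, and normalize the retained functions to have sum zero and total norm one. A limit would be a nonzero weak solution with sum zero, which we have just excluded. There are finitely many sets of witnesses, so one radius serves for all of them.

For (a), let every class be uniform on the $2N$ balls. Take a sample whose size is Poisson with mean $n/2$. The counts for the pairs consisting of a ball and a class are then independent Poisson variables, with mean

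$$x=n/(4NK)\ge c/(20\sqrt K).$$

The number of classes occupying both ends of an axis is binomial, with parameters $K$ and $(1-e^{-x})^2$. For large $c$, either its mean is large, or $K$ is bounded and $x$ is large. In either case each axis is spoiled with probability at least $0.9$, independently of the others.

For (b), take $N$ divisible by $K$. Let class $k$ be uniform on the balls about $\pm a_j$ with $j\equiv k$ or $k+1\pmod K$. Each axis now carries two classes, and each of its four counts has mean $n/(8N)\ge c/40$. For large $c$, it is again spoiled with probability at least $0.9$.

In both cases, fewer than $d$ axes are spoiled with probability at most $2^{4d}10^{-3d}$. The Poisson sample size exceeds $n$ with probability at most $e^{-n/6}$. For large $c$, these sum to at most $e^{-d}$. ∎

## IV. An Open Question on Capacity

Theorems 2 and 3 determine the exponent of $K$ when $d$ is at most a fixed power of $K$. We conjecture that there is an absolute constant $c'>0$ such that, for identical densities, $n\le c'd\sqrt K$ implies $P(n)\ge1/2$ for all $d$ and $K$.

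The proof above does not give this. It uses both the factor $K^{-\varepsilon}$ and the bound $d\le K^A$ to stop the copying process, at every pattern, after a bounded number of steps. In particular, it leaves open the case in which $K$ is fixed and $d\to\infty$.
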